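\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=25mm]{geometry}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathsf E}
\newcommand{\MM}{\mathsf M}
\newcommand{\pinf}{{+\infty}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\setlist[enumerate]{label=\rm(\roman*),itemsep=0mm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
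\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Mann's Mean Value Algorithm with Arbitrary Arrays:\\
From Plane Rotations to Nonexpansive Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mann's mean value algorithm applies an operator to a weighted mean of
all past iterates. We determine exactly which arrays of weights make
it converge for nonexpansive operators on compact convex sets. In
Hilbert spaces, it is necessary and sufficient that the algorithm
converge for the rotations of the plane. In general Banach spaces, one
further linear condition on the array is needed. We also show that
compactness cannot be removed: there is an array which passes both
tests, and for which a nonexpansive operator on $\ell^2$ with a fixed
point has an orbit that is not even weakly asymptotically regular.
\end{abstract}

\section{Introduction}

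The Silverman--Toeplitz theorem tells us which averaging arrays
preserve the convergence of sequences. We address the corresponding
question for fixed point iterations: which arrays produce convergence
when they are placed inside the iteration loop?

Let $C$ be a compact convex subset of a Banach space and let
$T\colon C\to C$. In this setting, Mann \cite{Mann53} introduced the
process
\begin{equation}
\label{e:1}
(\forall n\in\NN)\quad x_{n+1}=T\overline{x}_n,
\quad\text{where}\quad\overline{x}_n=\sum_{j=0}^n\mu_{n,j}x_j.
\end{equation}
Most of the later work on nonexpansive operators concerns segmenting
arrays, for which \eqref{e:1} collapses to
\begin{equation}
\label{e:2}
\overline{x}_{n}=(1-\lambda_n)\overline{x}_{n-1}
+\lambda_nT\overline{x}_{n-1};
\end{equation}
see \cite{Dots70,Groe72,Reic79}. Ishikawa \cite{Ishi76} proved that
\eqref{e:2} converges on compact sets without any assumption on the
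norm, and by \cite{Comi14} the condition
$\sum_n\lambda_n(1-\lambda_n)=\pinf$ suffices for this. Halpern's
method \cite{Halp67,Witt92}, in which $\overline{x}_n$ is a mean of
$x_0$ and $x_n$, is another instance of \eqref{e:1}.

Less is known about general arrays. For linear operators, the iterates
are means of the powers of $T$ \cite{Outl69}; see \cite{Eppe26} for a
recent spectral analysis. In Hilbert spaces, Combettes and Pennanen
\cite{Jmaa02} and Combettes and Glaudin \cite{Siop17,Glau21} work with
\emph{concentrating} arrays, for which every sequence
$(\xi_n)_{n\in\NN}$ in $\left[0,\pinf\right[$ such that
\begin{equation}
\label{e:3}
(\forall n\in\NN)\quad
\xi_{n+1}\leq\sum_{j=0}^n\mu_{n,j}\xi_j+\varepsilon_n,
\quad\text{where}\quad\varepsilon_n\geq 0\quad\text{and}\quad
\sum_{n\in\NN}\varepsilon_n<\pinf,
\end{equation}
converges. Our starting point is \cite[Example~4.3]{Siop17}. It asserts
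the weak convergence of \eqref{e:1}, with summable errors, when the
array is concentrating and $\inf_n\mu_{n+1,n}\mu_{n+1,n+1}>0$, and it
is used in \cite{Siop17} to make the Peaceman--Rachford method converge.
These hypotheses exclude both Halpern's array and Mann's own Ces\`aro
array. In normed spaces, worst-case residuals of \eqref{e:1} are
expressed in \cite{Brav22,Cont23} through nested optimal transport
problems. To our knowledge, the literature contains no solution to the
following problem.

\begin{problem}
\label{prob:1}
A \emph{Mann array} is an array $(\mu_{n,j})_{n\in\NN,0\leq j\leq n}$
in $[0,1]$ such that
\begin{equation}
(\forall n\in\NN)\quad\sum_{j=0}^n\mu_{n,j}=1\qquad\text{and}\qquad
(\forall j\in\NN)\quad\lim_{n\to\pinf}\mu_{n,j}=0.
\end{equation}
Find all the Mann arrays for which Algorithm~\ref{algo:1} converges
whenever $C$ is compact and $T$ is nonexpansive.
\end{problem}

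\begin{algorithm}
\label{algo:1}
Let $C$ be a nonempty closed convex subset of a real Banach space, let
$T\colon C\to C$, let $k_0\in\NN$, and let $x_0,\ldots,x_{k_0}$ be in
$C$. Iterate
\begin{equation}
\begin{array}{l}
\text{for}\;n=k_0,k_0+1,\ldots\\
\left\lfloor
\begin{array}{l}
\overline{x}_n=\sum_{j=0}^n\mu_{n,j}x_j\\
x_{n+1}=T\overline{x}_n.
\end{array}
\right.
\end{array}
\end{equation}
We call $(x_n)_{n\in\NN}$ an \emph{orbit} of $T$ started at $k_0$.
\end{algorithm}

The solution is expressed in terms of the polynomials defined by
\begin{equation}
\label{e:G}
G_{n,j}(\zeta)=\delta_{n,j}\;\;\text{if}\;\;n\leq j,
\qquad
G_{n+1,j}(\zeta)=\zeta\sum_{i=0}^n\mu_{n,i}G_{i,j}(\zeta)
\;\;\text{if}\;\;n\geq j.
\end{equation}
Let $\TT$ be the unit circle of $\mathbb C$. The \emph{rotation test}
is the condition
\begin{equation}
\label{e:R}
(\forall j\in\NN)(\forall\zeta\in\TT)\quad
\big(G_{n,j}(\zeta)\big)_{n\in\NN}\;\text{converges}.
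\tag{R}
\end{equation}
Whenever the limits at $\zeta=1$ exist, we set
\begin{equation}
\label{e:hq}
(\forall j\in\NN)\quad h_j=\lim_{n\to\pinf}G_{n,j}(1)
\quad\text{and}\quad q_j=h_j-\sum_{n\geq j}h_{n+1}\mu_{n,j}.
\end{equation}
We then say that the array is \emph{free} if $q_j\equiv 0$, and
\emph{anchored} otherwise. Segmenting arrays are free, while Halpern's
array is anchored. We prove the following.
\begin{enumerate}[label=\rm(\alph*)]
\item
The solutions to Problem~\ref{prob:1} are the free arrays that satisfy
\eqref{e:R} (Corollary~\ref{c:1}).
\item
If only Hilbert spaces are allowed, the solutions are all the arrays
that satisfy \eqref{e:R} (Corollary~\ref{c:2}).
\item
Without compactness, a free array that satisfies \eqref{e:R} may fail
to produce weak convergence, or vanishing residuals, in a Hilbert
space (Theorem~\ref{t:2}).
\end{enumerate}
Thus, on compact sets, an array works in every dimension as soon as it
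works in dimension two. No structure is imposed on the array, and the
convergence of the distances to fixed points, which \eqref{e:3} is
designed to provide, is not postulated.

\begin{remark}
\label{r:1}
The following facts will be used throughout.
\begin{enumerate}
\item
\label{r:1i}
Allowing an arbitrary initial segment, as in \cite{Eppe26}, amounts to
allowing finitely many errors in \eqref{e:1}. For a nonexpansive
operator, it also covers the summable errors of \cite{Siop17}. Indeed,
if $(x_n)_{n\in\NN}$ lies in $C$ and $x_{n+1}=T\overline{x}_n+e_n$,
then by induction it stays within $\sum_{n\geq k}\|e_n\|$ of the orbit
with initial segment $x_0,\ldots,x_k$. It remains to note that a
uniform limit of convergent sequences converges.
\item
\label{r:1ii}
If an orbit converges, then $(\overline{x}_n)_{n\in\NN}$ has the same
limit. If $T$ is continuous, this limit is therefore a fixed point.
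\item
\label{r:1iii}
By triangularity, the orbits of the rotation $x\mapsto\zeta x$ of
$\mathbb C$ are the finite linear combinations of the sequences
$(G_{n,j}(\zeta))_{n\in\NN}$. Hence \eqref{e:R} says that all orbits of
all plane rotations converge. The limits are $0$ when $\zeta\neq 1$.
\end{enumerate}
\end{remark}

Section~\ref{sec:2} collects facts on a Markov chain attached to the
array and shows how a nonlinear orbit gives rise to inexact orbits of
rotations. The main results are proved in Section~\ref{sec:3}. In
Section~\ref{sec:4} we evaluate the criterion on several families of
arrays, characterize concentrating arrays, and revisit the
Peaceman--Rachford method.

\medskip
\noindent
{\bfseries Notation.}
Scalar products are written $\scal{\cdot}{\cdot}$, the fixed point set
of $T$ is $\Fix T$, and the distance to a set $K$ is $d_K$. The symbol
$\delta_{n,j}$ is Kronecker's, and $\xi^+=\max\{\xi,0\}$ for
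$\xi\in\RR$. A matrix $P$ acts on a sequence $f$ by
$Pf(n)=\sum_jP(n,j)f(j)$ and on a measure $\rho$ on $\NN$ by
$\rho P(j)=\sum_n\rho(n)P(n,j)$. We write $\rho(f)=\sum_n\rho(n)f(n)$.

\section{Preliminary results}
\label{sec:2}

Fix a Mann array. Set $P(n+1,j)=\mu_{n,j}$ for $j\leq n$, and let all
other entries of $P$ be zero. Then $P$ is the transition matrix of a
strictly decreasing Markov chain $(X_t)$ on $\NN$ which ends at $0$.
We denote by $\EE_n$ the expectation when $X_0=n$. Markov chains have
been used before to estimate residuals of mean value iterations
\cite{Brav22,Brav18}.

It follows from \eqref{e:G} that
$G_{n,j}(\zeta)=\sum_t\zeta^tP^t(n,j)$. Therefore, every complex
sequence $f$ satisfies
\begin{equation}
\label{e:inv}
(\forall n\in\NN)\quad
f(n)=\sum_{j=0}^nG_{n,j}(\zeta)\,(f-\zeta Pf)(j).
\end{equation}
The number $G(n,j)=G_{n,j}(1)$ is the probability that the chain
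started at $n$ visits $j$. We have $|G_{n,j}(\zeta)|\leq G(n,j)\leq 1$
for $\zeta\in\TT$, and $P^tG=GP^t\leq G$. For $\zeta\in\TT$, set
\begin{equation}
\mathcal A_\zeta=\big\{f\colon\NN\to\mathbb C\;\big|\;
f\;\text{and}\;G|f-\zeta Pf|\;\text{are bounded}\big\}.
\end{equation}
We call a bounded real sequence $f$ \emph{subharmonic} if $f\leq Pf$
outside a finite set. Such a sequence is in $\mathcal A_1$, since
\eqref{e:inv} gives $G|f-Pf|=2G(f-Pf)^+-f$.

Let $\sigma_k=\min\{t\mid X_t\leq k\}$, and let $\Pi_k(n,\cdot)$ be the
law of $X_{\sigma_k}$ when $X_0=n$. The first lemma describes how the
chain enters from infinity, in the manner of classical boundary theory
\cite{Keme76}.

\begin{lemma}
\label{l:1}
Suppose that the limits $(h_j)_{j\in\NN}$ in \eqref{e:hq} exist. Then
the following hold:
\begin{enumerate}
\item
\label{l:1i}
For every $k\in\NN$, $\pi_k=\lim_n\Pi_k(n,\cdot)$ exists and is a
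probability measure on $\{0,\ldots,k\}$, with $\pi_k(k)=h_k$. For every
$j\in\NN$, $\pi_kG(j)\leq h_j$ and $\lim_k\pi_k(j)=q_j$.
\item
\label{l:1ii}
If the array is anchored, then $q=(q_j)_{j\in\NN}$ is a probability
measure and $h_j\to 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:1i}: Let $j\leq k$. A visit to $j$ is either the entrance into
$\{0,\ldots,k\}$ or a step from some $m\in\{j+1,\ldots,k\}$. Hence
\begin{equation}
\Pi_k(n,j)=G(n,j)-\sum_{m=j+1}^kG(n,m)P(m,j)
\;\to\;h_j-\sum_{m=j+1}^kh_mP(m,j)=\pi_k(j).
\end{equation}
The strong Markov property gives $G(n,j)=\sum_m\Pi_k(n,m)G(m,j)$, so
that $\pi_kG(j)=h_j$. For $j>k$, $\pi_kG(j)=0$. All the claims follow.

\ref{l:1ii}: Set $Q=\sum_jq_j\in\left]0,1\right]$. Let
$j\leq k\leq l$. By the strong Markov property,
$\pi_k(j)=\sum_m\pi_l(m)\Pi_k(m,j)$, that is,
$\sum_m\pi_l(m)(\Pi_k(m,j)-\pi_k(j))=0$. The term in parentheses tends
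to $0$ as $m\to\pinf$. We may therefore let $l\to\pinf$ to obtain
\begin{equation}
Q\pi_k(j)=\sum_{m\in\NN}q_m\Pi_k(m,j)=q_j+\sum_{m>k}q_m\Pi_k(m,j).
\end{equation}
Letting $k\to\pinf$ yields $Qq_j=q_j$ for every $j$, whence $Q=1$.
Finally, $h_j=\pi_kG(j)\leq 1-\sum_{m<j}\pi_k(m)$ for $k\geq j$, and
thus $h_j\leq 1-\sum_{m<j}q_m\to 0$.
\end{proof}

The next two lemmas concern inexact orbits of rotations. The first
will serve for free arrays and the second for anchored ones.

\begin{lemma}
\label{l:2}
Suppose that the array is free, let $t\in\NN$, and set
$(\forall k\in\NN)$ $\rho_k=\pi_kP^t$. Then the following hold as
$k\to\pinf$:
\begin{enumerate}
\item
\label{l:2i}
$\rho_k(\NN)\to 1$ and $(\forall j\in\NN)$ $\rho_k(j)\to 0$.
\item
\label{l:2ii}
Let $\zeta\in\TT$ be such that all the limits
$g_j=\lim_nG_{n,j}(\zeta)$ exist, and let $f\in\mathcal A_\zeta$. Then
$\rho_k(|f-\ell|)\to 0$ for some $\ell\in\mathbb C$. If $\zeta\neq 1$,
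then $\ell=0$. If $\zeta=1$ and $f$ is subharmonic, then
$\ell\geq\varlimsup f(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:2i}: For $t=0$, this is Lemma~\ref{l:1}\ref{l:1i}. It passes from
$t$ to $t+1$ because the columns of $P$ tend to $0$ and
$\rho_kP(\NN)=\rho_k(\NN)-\rho_k(0)$.

\ref{l:2ii}: Set $\varepsilon=f-\zeta Pf$. By Fatou's lemma,
$\sum_jh_j|\varepsilon(j)|<\pinf$. Since $|g_j|\leq h_j$, we can set
$\ell=\sum_jg_j\varepsilon(j)$. By \eqref{e:inv},
\begin{equation}
\rho_k(|f-\ell|)\leq\sum_{j\in\NN}|\varepsilon(j)|
\sum_{n\in\NN}\rho_k(n)\,|G_{n,j}(\zeta)-g_j|.
\end{equation}
The inner sum tends to $0$ by \ref{l:2i}, and it is at most
$\pi_kG(j)+h_j\leq 2h_j$. Dominated convergence gives the first claim.
If $\zeta\neq 1$, then $g_j\equiv 0$ by Remark~\ref{r:1}\ref{r:1ii}. If
$\zeta=1$ and $f$ is subharmonic, then $\varepsilon(j)\leq 0$ for large
$j$, and we apply Fatou's lemma to \eqref{e:inv}.
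\end{proof}

\begin{lemma}
\label{l:3}
Let $\zeta\in\TT$, let $f\in\mathcal A_\zeta$, and let $g$ be an orbit
of $x\mapsto\overline{\zeta}x$ that converges to $0$. Then
\begin{equation}
\lim_{k\to\pinf}\;\sup_{n>k}\;
\big|\EE_n\big(f(X_{\sigma_k-1})\,g(X_{\sigma_k})\big)\big|=0.
\end{equation}
\end{lemma}
\begin{proof}
After scaling, $|f|$, $|g|$, and $G|f-\zeta Pf|$ are bounded by $1$.
Let $k$ exceed the starting index of $g$, let $n>k$, and set
$\sigma=\sigma_k$, so that $1\leq\sigma\leq n$. For $t\leq\sigma$, set
$Z_t=\zeta^tf(X_t)$ and $N_t=\zeta^{-t}g(X_t)$, and freeze both
processes at time $\sigma$. Then $(N_t)$ is a martingale, and
\begin{equation}
\label{e:drift}
\sum_{t\in\NN}\EE_n\big|\EE_n(Z_{t+1}-Z_t\mid X_0,\ldots,X_t)\big|
=\EE_n\sum_{t<\sigma}|f-\zeta Pf|(X_t)\leq 1.
\end{equation}
Let $\varepsilon>0$. Set $\tau_0=0$ and, for $i\geq 1$, let $\tau_i$ be
the first $t\in\{\tau_{i-1},\ldots,\sigma\}$ such that
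$|Z_t-Z_{\tau_{i-1}}|>\varepsilon$, or $\sigma$ if there is none. Set
$Y_i=Z_{\tau_i}-Z_{\tau_{i-1}}$. By optional stopping and
\eqref{e:drift},
\begin{equation}
\sum_{i\geq 1}\EE_n|Y_i|^2=\EE_n|Z_\sigma|^2-|Z_0|^2
-2\sum_{i\geq 1}\operatorname{Re}
\EE_n\big(\overline{Z_{\tau_{i-1}}}\,Y_i\big)\leq 3.
\end{equation}
As $|Y_i|>\varepsilon$ when $\tau_i<\sigma$, we obtain
$\sum_i\EE_n(|Y_i|1_{\tau_i<\sigma})\leq 3/\varepsilon$. By
construction, $Z_{\sigma-1}$ lies within $\varepsilon$ of
$Z_0+\sum_iY_i1_{\tau_i<\sigma}$. Using optional stopping again,
\begin{align}
|\EE_n(Z_{\sigma-1}N_\sigma)|
&\leq\varepsilon+|Z_0N_0|+\sum_{i\geq 1}
\big|\EE_n(Y_i1_{\tau_i<\sigma}N_{\tau_i})\big|\nonumber\\
&\leq\varepsilon+(1+3/\varepsilon)\sup_{m>k}|g(m)|.
\end{align}
Since $Z_{\sigma-1}N_\sigma=\overline{\zeta}f(X_{\sigma-1})g(X_\sigma)$,
it remains to let $k\to\pinf$ and then $\varepsilon\downarrow 0$.
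\end{proof}

We turn to nonexpansive operators. Recall \cite{Cord89} that a complex
sequence $(a_i)_{i\in\mathbb Z}$ is almost periodic if it is bounded and
its translates form a relatively compact set for the supremum norm. In
this case, the means
$\MM(\zeta^ia_i)=\lim_NN^{-1}\sum_{i=0}^{N-1}\zeta^ia_i$ exist for all
$\zeta\in\TT$. By the uniqueness theorem, the sequence is constant if
these means vanish for all $\zeta\neq 1$. The next lemma is classical
in substance; see \cite{Dafe73,Edel64}.

\begin{lemma}
\label{l:4}
Let $C$ be a nonempty compact convex subset of a Banach space, let
$T\colon C\to C$ be nonexpansive, and set $K=\bigcap_{i\in\NN}T^i(C)$.
Then the following hold:
\begin{enumerate}
\item
\label{l:4i}
$T$ maps $K$ isometrically onto $K$, and
$\eta_i=\max_{x\in C}d_K(T^ix)\to 0$.
\item
\label{l:4ii}
If $w\in K$ and $\psi\colon K\to\RR$ is continuous, then
$(\psi(T^iw))_{i\in\mathbb Z}$ is almost periodic, negative powers
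being those of $T|_K$.
\item
\label{l:4iii}
If the space is a Hilbert space, then $K$ is convex.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:4i}: The sets $T^i(C)$ are compact and nested, so $T(K)=K$ and
$\eta_i\to 0$. A nonexpansive surjection of a compact metric space onto
itself is an isometry \cite[Section~1.6]{Bura01}.

\ref{l:4ii}: By \ref{l:4i}, $w\mapsto(\psi(T^iw))_{i\in\mathbb Z}$ is
continuous for the supremum norm. Its range is compact and invariant
under translation.

\ref{l:4iii}: Let $w$ and $w'$ be in $K$, let $\alpha\in[0,1]$, let
$i\in\NN$, and set $c=\alpha T^{-i}w+(1-\alpha)T^{-i}w'$. Then
$\|T^ic-w\|\leq(1-\alpha)\|w-w'\|$ and $\|T^ic-w'\|\leq\alpha\|w-w'\|$.
Hence $\alpha w+(1-\alpha)w'=T^ic\in T^i(C)$.
\end{proof}

The link between the nonlinear and the linear problems is item
\ref{l:5i} below: the Fourier coefficients of the squared distances to
a recurrent trajectory are inexact orbits of rotations.

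\begin{lemma}
\label{l:5}
In the setting of Lemma~\ref{l:4}, let $(x_n)_{n\in\NN}$ be an orbit of
$T$ started at $k_0$, and let $\Delta$ be the diameter of $C$. Set
$s(n)=\Delta$ for $n\leq k_0$, and
\begin{equation}
(\forall n>k_0)\quad y_n=\overline{x}_{n-1}\quad\text{and}\quad
s(n)=\sum_{j}P(n,j)\|x_j-y_n\|.
\end{equation}
For $w\in K$ and $\zeta\in\TT$, define the Lipschitz function
$\phi_{w,\zeta}\colon C\to\mathbb C\colon
x\mapsto\MM(\zeta^i\|x-T^iw\|^2)$. Then the following hold:
\begin{enumerate}
\item
\label{l:5i}
$(\phi_{w,1}(x_n))_{n\in\NN}$ is subharmonic and
$(\phi_{w,\zeta}(x_n))_{n\in\NN}\in\mathcal A_\zeta$.
\item
\label{l:5ii}
$(\forall i\in\NN)(\forall n>k_0)$
$d_K(x_n)\leq d_K(y_n)\leq\eta_i+\sum_{t=0}^iP^ts(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:5i}: Set $f_\zeta(n)=\phi_{w,\zeta}(x_n)$ and let $n>k_0$. Since
$x_n=Ty_n$ and $y_n=\sum_jP(n,j)x_j$, nonexpansiveness and convexity
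give
\begin{equation}
(\forall i\in\mathbb Z)\quad
a_i=\sum_jP(n,j)\|x_j-T^iw\|^2-\|x_n-T^{i+1}w\|^2\geq 0.
\end{equation}
Consequently,
\begin{equation}
|\zeta Pf_\zeta(n)-f_\zeta(n)|=|\MM(\zeta^{i+1}a_i)|
\leq\MM(a_i)=Pf_1(n)-f_1(n).
\end{equation}
Thus $f_1$ is subharmonic, hence in $\mathcal A_1$, and therefore
$f_\zeta\in\mathcal A_\zeta$.

\ref{l:5ii}: Set $b_i(n)=d_{T^i(C)}(x_n)$. For $n>k_0$, we have
$b_{i+1}(n)\leq d_{T^i(C)}(y_n)\leq s(n)+Pb_i(n)$. For $n\leq k_0$, we
have $b_{i+1}(n)\leq s(n)$. As $b_0=0$, induction yields
$b_i\leq\sum_{t<i}P^ts$. Hence
$d_{T^i(C)}(y_n)\leq\sum_{t\leq i}P^ts(n)$ for $n>k_0$, and we conclude
with Lemma~\ref{l:4}\ref{l:4i}.
\end{proof}

\section{Asymptotic behavior of Algorithm~\ref{algo:1}}
\label{sec:3}

\begin{theorem}
\label{t:1}
Consider a Mann array that satisfies \eqref{e:R}. Let $C$ be a nonempty
compact convex subset of a real Banach space $\mathcal X$, let
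$T\colon C\to C$ be nonexpansive, and let $(x_n)_{n\in\NN}$ be an orbit
of $T$. Then the following hold:
\begin{enumerate}
\item
\label{t:1i}
If the array is free, then $(x_n)_{n\in\NN}$ converges to a point in
$\Fix T$.
\item
\label{t:1ii}
If the array is anchored and $\mathcal X$ is a Hilbert space, then
$(x_n)_{n\in\NN}$ converges to the projection of $\sum_jq_jx_j$ onto
$\Fix T$.
\end{enumerate}
On the other hand:
\begin{enumerate}[resume]
\item
\label{t:1iii}
If the array is anchored, then some self-map of $[0,1]^2$ which is
nonexpansive for the maximum norm has a divergent orbit.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation of Lemmas~\ref{l:1}, \ref{l:4}, and \ref{l:5}.

\ref{t:1i}: By Lemma~\ref{l:2}\ref{l:2i} and a diagonal extraction,
there is a subsequence of indices $k$ along which, for every $t\in\NN$,
the image of $\pi_kP^t$ under $n\mapsto(x_n,s(n))$ converges weakly to
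a probability measure $\nu_t$ on $C\times[0,\Delta]$. We write $(x,s)$
for a generic point of this product. Let $F$ be the closed set of
points $x\in C$ such that
\begin{equation}
\label{e:F}
\begin{cases}
(\forall w\in K)(\forall\zeta\in\TT\smallsetminus\{1\})\quad
\phi_{w,\zeta}(x)=0\\
(\forall z\in\Fix T)\quad\|x-z\|^2\geq\varlimsup\|x_n-z\|^2.
\end{cases}
\end{equation}
If $z\in\Fix T$, then $z\in K$ and $\phi_{z,1}=\|\cdot-z\|^2$. By
Lemmas~\ref{l:5}\ref{l:5i} and \ref{l:2}\ref{l:2ii}, each of the
conditions in \eqref{e:F} holds $\nu_t$-almost everywhere and hence, by
continuity, on the support of $\nu_t$. Thus $\nu_t$ is carried by
$F\times[0,\Delta]$.

Let us show that $F$ meets $K$. Let $n>k_0$ and $n'>k_0$, and set
\begin{equation}
D(n,n')=\sum_{j,j'}P(n,j)P(n',j')\|x_j-x_{j'}\|.
\end{equation}
By convexity and nonexpansiveness,
\begin{equation}
D(n,n')\geq\sum_jP(n,j)\|x_j-y_{n'}\|\geq\|y_n-y_{n'}\|
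\geq\|x_n-x_{n'}\|.
\end{equation}
The two middle terms add up to at least $s(n)$. Therefore
\begin{equation}
\label{e:two}
D(n,n')\geq\|x_n-x_{n'}\|+\big(s(n)/2-\|x_n-x_{n'}\|\big)^+.
\end{equation}
Set $\delta_t=\iint\|x-x'\|\,d\nu_t\,d\nu_t\in[0,\Delta]$. Integrate
\eqref{e:two} in both variables against $\pi_kP^t$ and pass to the
limit. The indices not exceeding $k_0$ carry vanishing mass, so that
\begin{equation}
\delta_{t+1}-\delta_t\geq\iint\big(s/2-\|x-x'\|\big)^+
d\nu_t(x,s)\,d\nu_t(x',s').
\end{equation}
The right-hand side thus tends to $0$. If $\nu$ is a weak cluster point
of $(\nu_t)_{t\in\NN}$, the integrand vanishes on the support of
$\nu\otimes\nu$. Evaluating it on the diagonal shows that $s=0$ on the
support of $\nu$. Hence $\int s\,d\nu_t\to 0$. Now
Lemma~\ref{l:5}\ref{l:5ii} gives
\begin{equation}
(\forall i\in\NN)(\forall t\in\NN)\quad
\int d_K(x)\,d\nu_t\leq\eta_i+\sum_{r=0}^i\int s\,d\nu_{t+r},
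\end{equation}
and therefore $\int d_K(x)\,d\nu_t\to 0$. Since $F$ and $K$ are compact,
there exists $z\in F\cap K$.

By the first line of \eqref{e:F} with $w=z$, the almost periodic
sequence $(\|z-T^iz\|^2)_{i\in\mathbb Z}$ is constant. It vanishes at
$i=0$, so $z\in\Fix T$. The second line then gives $x_n\to z$.

\ref{t:1ii}: The set $\Fix T$ is nonempty, closed, and convex
\cite{Livre1}. Let $z$ be the projection of $u=\sum_jq_jx_j$ onto it,
and set $\xi(n)=\|x_n-z\|^2$. Choose integers $n_k>k$ such that
$\xi(n_k)\to\varlimsup\xi(n)$ and $\|\Pi_k(n_k,\cdot)-\pi_k\|_1\to 0$.
For $k\geq k_0$, start the chain at $n_k$ and set $J_k=X_{\sigma_k}$
and $L_k=X_{\sigma_k-1}$. By Lemma~\ref{l:1}, the law of $J_k$ converges
to the probability measure $q$. Along a subsequence, $(J_k,y_{L_k})$
therefore converges in law to a random pair $(J,V)$ in $\NN\times C$,
where $J$ has law $q$.

We first show that $V\in K$ almost surely. For $n>k_0$,
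\begin{equation}
s(n)^2\leq\sum_jP(n,j)\|x_j-y_n\|^2=P\xi(n)-\|y_n-z\|^2
\leq P\xi(n)-\xi(n).
\end{equation}
Since $\xi\in\mathcal A_1$, the sequence $G(s^2)$ is bounded, say by
$c$. Let $j\in\NN$ and $t\in\NN$. Using $(P^ts)^2\leq P^t(s^2)$ and
$GP^t\leq G$, we obtain for large $k$
\begin{equation}
\EE_{n_k}\big((P^ts(L_k))^21_{J_k=j}\big)
=\sum_{m>k}G(n_k,m)P(m,j)(P^ts(m))^2\leq c\sup_{m>k}P(m,j)\to 0.
\end{equation}
By Lemma~\ref{l:5}\ref{l:5ii}, $\EE(d_K(V)1_{J=j})\leq\eta_i$ for all $i$
and $j$, which proves the claim.

Next, we show that $\EE(V\mid J)$ is a constant which lies in $\Fix T$.
Let $w\in K$, let $\zeta\in\TT$, and let $j$ be such that $q_j>0$. For
$l\geq j$, define a sequence $g_l$ as follows. If $\zeta\neq 1$, it is
the orbit of $x\mapsto\overline{\zeta}x$ started at $l$ with initial
segment $(\delta_{m,j})_{m\leq l}$. If $\zeta=1$, it is
$\Pi_l(\cdot,j)-\pi_l(j)$, an orbit of the identity started at $l$. In
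both cases $|g_l|\leq 1$ and $g_l(m)\to 0$ as $m\to\pinf$. Since
$x_{L_k}=Ty_{L_k}$, Lemmas~\ref{l:3} and \ref{l:5}\ref{l:5i} yield
$\EE(\phi_{w,\zeta}(TV)g_l(J))=0$. Letting $l\to\pinf$, we get
\begin{equation}
\EE\big(\phi_{w,\zeta}(TV)\mid J=j\big)=
\begin{cases}
0,&\text{if}\;\;\zeta\neq 1;\\
\EE\,\phi_{w,1}(TV),&\text{if}\;\;\zeta=1.
\end{cases}
\end{equation}
The left-hand side equals $\MM(\zeta^ia_i)$, where
$a_i=\EE(\|TV-T^iw\|^2\mid J=j)$ is almost periodic by
Lemma~\ref{l:4}\ref{l:4ii}. Hence $a_i$ depends neither on $i$ nor on
$j$. As $T$ is an isometry on $K$, it follows that
\begin{equation}
\psi\colon K\to\RR\colon w\mapsto\EE\big(\|V-w\|^2\mid J=j\big)
\end{equation}
does not depend on $j$ and satisfies $\psi\circ T=\psi$. By
Lemma~\ref{l:4}\ref{l:4iii}, $b=\EE(V\mid J=j)$ lies in $K$, and it is
thus the unique minimizer of $\psi$. So $b$ does not depend on $j$, and
$Tb=b$.

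We finish with a version of the estimate commonly used for Halpern's
method. For $n>k\geq k_0$,
\begin{align}
2\|y_n-z\|^2&=2\sum_jP(n,j)\scal{x_j-z}{y_n-z}\nonumber\\
&\leq 2\sum_{j\leq k}P(n,j)\scal{x_j-z}{y_n-z}
+\sum_{j>k}P(n,j)\xi(j)+\|y_n-z\|^2.
\end{align}
Since $\xi(n)\leq\|y_n-z\|^2$, induction on $n$ gives
$\xi(n)\leq 2\,\EE_n\scal{x_{X_{\sigma_k}}-z}{y_{X_{\sigma_k-1}}-z}$.
Taking $n=n_k$ and passing to the limit, we conclude that
\begin{equation}
\varlimsup\xi(n)\leq 2\,\EE\scal{x_J-z}{V-z}=2\scal{u-z}{b-z}\leq 0.
\end{equation}

\ref{t:1iii}: Fix $j$ such that $q_j>0$, and define on
$\left]0,1\right]$ the functions
\begin{equation}
\psi_n(\tau)=\sum_{i:\,P(i,j)>\tau}G(n,i)
\quad\text{and}\quad
\psi_\infty(\tau)=\sum_{i:\,P(i,j)>\tau}h_i.
\end{equation}
These sums are finite, so $\psi_n\to\psi_\infty$ pointwise. However,
for $n>j$, $\int_0^1\psi_n=\sum_iG(n,i)P(i,j)=G(n,j)\to h_j$, whereas
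$\int_0^1\psi_\infty=h_j-q_j$. Hence $(\psi_n)_{n\in\NN}$ is not
uniformly integrable. By the Vitali--Hahn--Saks theorem
\cite[Section~III.7]{Dunf58}, there is a Borel set
$A\subset\left]0,1\right]$ such that $(\int_A\psi_n)_{n\in\NN}$
diverges. Let $\gamma(\tau)$ be the Lebesgue measure of
$A\cap\left]-\infty,\tau\right]$, and define
\begin{equation}
T\colon(\alpha,\beta)\mapsto
\big(\beta+\gamma(\alpha-\beta),\,\beta+\gamma(\alpha-\beta)\big).
\end{equation}
This operator preserves the order of $\RR^2$, fixes the diagonal, and
commutes with diagonal translations. It is therefore nonexpansive for
the maximum norm and maps $[0,1]^2$ into itself. Start an orbit at $j$
with $x_i=(0,0)$ for $i<j$ and $x_j=(1,0)$. For $n>j$, we have
$x_n=(\beta_n,\beta_n)$, where
$\beta_n=\sum_{i>j}P(n,i)\beta_i+\gamma(P(n,j))$. By \eqref{e:inv},
$\beta_n=\sum_iG(n,i)\gamma(P(i,j))=\int_A\psi_n$, which diverges.
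\end{proof}

We can now solve Problem~\ref{prob:1}.

\begin{corollary}
\label{c:1}
For a Mann array, the following are equivalent:
\begin{enumerate}
\item
\label{c:1i}
Every orbit of every nonexpansive self-map of a compact convex subset
of a Banach space converges to a fixed point.
\item
\label{c:1ii}
The same holds for the Euclidean and the maximum norms on $\RR^2$.
\item
\label{c:1iii}
The array satisfies \eqref{e:R} and
$(\forall j\in\NN)$ $h_j=\sum_{n\geq j}h_{n+1}\mu_{n,j}$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:1i}$\Rightarrow$\ref{c:1ii}: Clear.

\ref{c:1ii}$\Rightarrow$\ref{c:1iii}: Every orbit of a rotation stays
in a closed disk, so \eqref{e:R} holds by
Remark~\ref{r:1}\ref{r:1iii}. The array is free by
Theorem~\ref{t:1}\ref{t:1iii}.

\ref{c:1iii}$\Rightarrow$\ref{c:1i}: Theorem~\ref{t:1}\ref{t:1i}.
\end{proof}

\begin{corollary}
\label{c:2}
A Mann array satisfies \eqref{e:R} if and only if every orbit of every
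nonexpansive self-map of a compact convex subset of a Hilbert space
converges to a fixed point.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{t:1}\ref{t:1i}--\ref{t:1ii} and
Remark~\ref{r:1}\ref{r:1iii}.
\end{proof}

For \eqref{e:2} in a Hilbert space, dropping compactness only weakens
strong convergence to weak convergence \cite{Reic79}. One might expect
the same of Corollary~\ref{c:2}. This is false.

\begin{theorem}
\label{t:2}
There exist a free Mann array which satisfies \eqref{e:R} and has at
most three nonzero entries in each row, a nonexpansive operator
$T\colon\ell^2\to\ell^2$ such that $T0=0$, and an orbit
$(x_n)_{n\in\NN}$ of $T$ started at $k_0=0$ such that
$(T\overline{x}_n-\overline{x}_n)_{n\in\NN}$ does not converge weakly to
$0$. In particular, $(x_n)_{n\in\NN}$ does not converge weakly.
\end{theorem}

The construction starts from a trajectory which converges weakly but
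not strongly, as in \cite{Baus26,Gene75}. To it we attach finite binary
trees of iterates, along which repeated averaging builds up an
oscillation in a fixed direction.

\begin{proof}
We work in $\HH=L^2(\left]0,\pinf\right[)\oplus\ell^2$, which is
isometric to $\ell^2$. For $W=(W^-,W^+)$ and $W'$ in $\HH\times\HH$, set
\begin{equation}
[W,W']=\scal{W^+}{W'^+}-\scal{W^-}{W'^-}
\quad\text{and}\quad[W]=[W,W].
\end{equation}
By Kirszbraun's theorem \cite{Kirs34}, a subset of $\HH\times\HH$ lies
in the graph of a nonexpansive operator on $\HH$ if $[W-W']\leq 0$ for
any two of its elements. Set $\varepsilon=1/200$ and
$\Lambda=4/3+2\varepsilon<2$.

\emph{Step 1: the main trajectory.}
For integers $l\geq 1$, set $u_l=l^{-1}1_{\left]0,l^2\right]}\in L^2$
and $U_l=(u_l,u_{l+1})$. Then $\scal{u_l}{u_m}=l/m$ for $l\leq m$.
Hence $[U_l]=0$ and $[U_l,U_m]\geq 0$.

\emph{Step 2: trajectories of decreasing norm.}
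For integers $k\geq 1$ and $t\geq 0$, set $a=k+t$, $b=2k+t$, and
\begin{equation}
\beta_{k,t}=\frac{b}{a+b},\quad v_{k,t}=\beta_{k,t}(u_a+u_b),\quad
V_{k,t}=(v_{k,t},v_{k,t+1}).
\end{equation}
Then
\begin{equation}
\label{e:vu}
\scal{v_{k,t}}{u_l}=
\begin{cases}
l/a,&\text{if}\;\;l\leq a;\\
1-(l-a)(b-l)/(l(a+b)),&\text{if}\;\;a\leq l\leq b;\\
b/l,&\text{if}\;\;l\geq b.
\end{cases}
\end{equation}
This number lies in $[0,1]$ and does not decrease when $t$ and $l$ both
increase by $1$. Also, $\|v_{k,t}\|^2=2\beta_{k,t}$. Thus,
\begin{equation}
\label{e:V}
[V_{k,t},U_l]\geq 0\quad\text{and}\quad
[V_{k,t}]=2(\beta_{k,t+1}-\beta_{k,t})=\frac{-2k}{(3k+2t)(3k+2t+2)}.
\end{equation}
For $V=V_{k,t}$ and $V'=V_{k',t'}$, it follows that
\begin{align}
[V,V']&=\beta_{k',t'+1}[V,U_{a'}+U_{b'}]
+\tfrac12[V']\scal{v_{k,t}}{u_{a'}+u_{b'}}\nonumber\\
&\geq\tfrac12[V']\scal{v_{k,t}}{u_{a'}+u_{b'}}.
\end{align}
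Adding the symmetric inequality and using \eqref{e:vu}, we obtain
\begin{equation}
\label{e:VV}
[V-V']\leq 0,\qquad\text{and}\qquad
a'\geq 2b\;\;\Rightarrow\;\;[V-V']\leq\tfrac12\big([V]+[V']\big).
\end{equation}

\emph{Step 3: the blocks.}
Let $\mathbb K=\{2,32,8192,\ldots\}$, where the successor of $k$ is
$8k^2$. Fix a unit vector $f\in\ell^2$. Let $k\in\mathbb K$ and set
$N=k^2$. A \emph{word} of length $d\in\{1,\ldots,N\}$ is a tuple
$r\in\{-1,1\}^d$ with $r_1=1$. Its prefix of length $i$ is $r|i$, and a
word of length $N$ is a \emph{leaf}. Take orthonormal vectors $(e_r)$ in
$\ell^2$, indexed by the words and the empty tuple, which are orthogonal
to $f$ and to the vectors used for the other values of $k$. Set
$c_r=r_de_{r|(d-1)}$ and $w_r=\sum_{i=1}^dc_{r|i}$. Then $\|w_r\|^2=d$
and $\scal{w_r}{w_{r'}}\geq 0$. Moreover, $\scal{c_r}{w_{r'}}$ equals
$1$ if $r$ is a prefix of $r'$, and it is nonpositive otherwise.

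Let $L>2k$ be an integer, to be chosen below. Assign to the leaves $r$
distinct positive powers $l_r$ of $L$. Block $k$ consists of two kinds
of \emph{nodes}, each with a time $t$ and a pair $B\in\HH\times\HH$.
\begin{itemize}[itemsep=0mm]
\item
A node of the first kind is a pair $(r,t)$, where $r$ is a leaf and
$0\leq t<k$. With $j=k-t$ and $\gamma_j=1-j^2/N$, we set
\begin{equation}
B=\big(2j\,u_{l_r+t}+\gamma_jw_r,\;
2(j-1)\,u_{l_r+t+1}+\gamma_{j-1}w_r\big).
\end{equation}
\item
A node of the second kind is a word $r$, of length $d$ say. Its time is
$t=k+N-d$. With $\omega_d=(-1)^d(N-d)/(8k)$, we set
\begin{equation}
B=\big(w_r+\omega_df,\;w_r-c_r/2+\omega_{d-1}f\big).
\end{equation}
\end{itemize}
To each node we attach $W=V+(\varepsilon/k)B$, where $V=V_{k,t}$. For
nodes of the second kind in blocks $k$ and $k'$, possibly equal, the
contribution of $f$ to $[B,B']$ has absolute value
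\begin{equation}
\label{e:f}
\frac{(N-d)+(N'-d')+1}{64kk'}\leq\frac{N+N'}{64kk'}.
\end{equation}
In particular, $[B]\leq-3/4+1/32$ for a node of the second kind. For a
node of the first kind,
$[B]=-4(2j-1)+(2j-1)(\gamma_{j-1}+\gamma_j)\leq-2$.

As $L\to\pinf$, we have
$\scal{u_{l_r+t}}{u_{l_{r'}+t'}}\to\delta_{r,r'}$ and
$\scal{v_{k,t}}{u_{l_r+t'}}\to 0$. We claim that $\lim_L[B-B']<0$ for
any two distinct nodes of block $k$. There are four cases.
\begin{itemize}[itemsep=0mm]
\item
Both are of the first kind, with the same leaf. The limit is
$(j-j')^2((j+j'-2)^2-(j+j')^2)/N<0$.
\item
Both are of the first kind, with different leaves. Then
$[B,B']\to(\gamma_{j-1}\gamma_{j'-1}-\gamma_j\gamma_{j'})
\scal{w_r}{w_{r'}}\geq 0$, and the limit is at most $-4$.
\item
$B$ is of the first kind and $B'$ of the second. Then
$[B,B']=(\gamma_{j-1}-\gamma_j)\scal{w_r}{w_{r'}}
-\gamma_{j-1}\scal{w_r}{c_{r'}}/2\geq-1/2$, and the limit is at most
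$-1$.
\item
Both are of the second kind. Apart from the contribution of $f$,
$[B,B']$ equals $-\scal{c_r}{w_{r'}}/2-\scal{w_r}{c_{r'}}/2
+\scal{c_r}{c_{r'}}/4$. This is $3/4$ if $r$ and $r'$ differ only in the
sign of their last letter. Otherwise, $c_r\perp c_{r'}$ and at most one
word is a prefix of the other, so it is at least $-1/2$. Hence
$[B-B']\leq-3/2+1+4/32<0$.
\end{itemize}
In view of \eqref{e:VV}, and since the block is finite, we can fix $L$
so large that its nodes satisfy
\begin{equation}
\label{e:W}
[W-W']\leq 0\quad\text{and}\quad[W]\leq[V]-\frac{\varepsilon^2}{2N}.
\end{equation}

\emph{Step 4: the operator.}
Set $\chi=1/k$ for a node of the first kind and $\chi=0$ for a node of
the second kind. By \eqref{e:V}, $[V]\leq-2\chi/25$. The
$L^2$-component of $(\varepsilon/k)B$ has the form
$Q=(\alpha u_l,(\alpha-2\varepsilon\chi)u_{l+1})$, where
$2\varepsilon\chi\leq\alpha\leq 2\varepsilon$. Steps 1 and 2 therefore
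give
\begin{equation}
\label{e:Q}
[Q,U_m]\geq-2\varepsilon\chi,\quad[Q,V']\geq-2\varepsilon\chi,\quad
[Q,Q']\geq-4\varepsilon^2(\chi+\chi').
\end{equation}
Hence, for every node and every $m\geq 1$,
\begin{equation}
[W-\Lambda U_m]=[W]-2\Lambda[V+Q,U_m]
\leq(-2/25+4\Lambda\varepsilon)\chi\leq 0.
\end{equation}
For nodes in blocks $k<k'$, we have $a'\geq 8k^2\geq 2b$. Thus
\eqref{e:VV}, \eqref{e:f}, \eqref{e:W}, and \eqref{e:Q} yield
\begin{align}
[W-W']&\leq[V-V']+(4\varepsilon+8\varepsilon^2)(\chi+\chi')
-\varepsilon^2\Big(\frac12-\frac1{32}\Big)
\Big(\frac1N+\frac1{N'}\Big)\nonumber\\
&\leq(-1/25+4\varepsilon+8\varepsilon^2)(\chi+\chi')\leq 0.
\end{align}
Finally, $[W]\leq 0$, $[U_l]=0$, and $[U_l-U_m]\leq 0$. Altogether, there
is a nonexpansive operator $T\colon\HH\to\HH$ such that $T0=0$,
$T(\Lambda u_l)=\Lambda u_{l+1}$ for every $l\geq 1$, and $TW^-=W^+$ for
every node.

\emph{Step 5: the array.}
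We add \emph{main nodes} $m_1,m_2,\ldots$ to the nodes of the blocks.
Let $S\subset\{2,3,\ldots\}$ be an infinite set with no two consecutive
elements and such that $\sum_{l\in S}\sqrt{2/l}\leq\varepsilon/32$. Each
node other than $m_1$ is given weighted parents as follows.
\begin{itemize}[itemsep=0mm]
\item
If $l\notin S$, the parent of $m_{l+1}$ is $m_l$. If $l\in S$, its
parents are $m_{l-1}$ and $m_l$, with weights $1/2$.
\item
In block $k$, the parents of $(r,0)$ are $m_k$, $m_{2k}$, and
$m_{l_r}$, with weights $2/(3\Lambda)$, $2/(3\Lambda)$, and
$2\varepsilon/\Lambda$. For $t\geq 1$, the parent of $(r,t)$ is
$(r,t-1)$.
\item
In block $k$, the parent of a leaf $r$ is $(r,k-1)$. The parents of a
shorter word are its two extensions by one letter, with weights $1/2$.
\end{itemize}
Identify the nodes with $\NN$ by listing the main nodes in order and
inserting each block, parents first, right after the last main node
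that it uses. Let $\mu_{n,j}$ be the weight of $j$ as a parent of $n+1$.
This is a Mann array, since each node is a parent of finitely many
nodes.

Consider an orbit of $x\mapsto\zeta x$, where $\zeta\in\TT$. For large
$l$, its value at $m_{l+1}$ is its value at $m_l$ multiplied by $\zeta$
if $l\notin S$, and by $(1+\zeta)/2$ if $l\in S$. Along the main nodes,
the orbit thus tends to $0$ if $\zeta\neq 1$, and it is eventually
constant if $\zeta=1$. As block $k$ uses only main nodes $m_l$ with
$l\geq k$, the same is true of the whole orbit, and \eqref{e:R} holds.
Moreover, $h_{m_l}=1$ for $l\notin S$, so the array is free by
Lemma~\ref{l:1}\ref{l:1ii}.

\emph{Step 6: the orbit.}
Let $(x_n)_{n\in\NN}$ be the orbit of $T$ started at $0$ with
$x_0=\Lambda u_1$. Since $\|u_l-u_{l-1}\|=\sqrt{2/l}$, induction gives
\begin{equation}
(\forall l\geq 1)\quad\|x_{m_l}-\Lambda u_l\|
\leq\sum_{i\in S,\,i<l}\sqrt{2/i}\leq\varepsilon/32.
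\end{equation}
By construction, at every node of a block, $W^-$ is the weighted mean of
the points $W^+$ of its parents, where $\Lambda u_l$ is used for the
parent $m_l$. By induction, if $n+1$ is such a node, then
$\|x_{n+1}-W^+\|\leq\|\overline{x}_n-W^-\|\leq\varepsilon/32$. When $n+1$
is the word of length $1$ in block $k$, we get
\begin{equation}
\scal{T\overline{x}_n-\overline{x}_n}{f}
\geq\frac{\varepsilon}{k}(\omega_0-\omega_1)-\frac{\varepsilon}{16}
\geq\frac{\varepsilon}{16}.
\end{equation}
This happens for every $k\in\mathbb K$, which proves the first
assertion. If $(x_n)_{n\in\NN}$ converged weakly, then
$(\overline{x}_n)_{n\in\NN}$ would have the same weak limit, in
contradiction with this inequality.
\end{proof}

\begin{remark}
The framework of \cite{Siop17} also allows negative weights and
quasinonexpansive operators. Corollary~\ref{c:2} extends to neither.
\begin{enumerate}
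\item
For $n\in 4\NN$, let $\overline{x}_n=x_n$, $\overline{x}_{n+1}=x_{n+1}$,
$\overline{x}_{n+2}=(x_n+x_{n+1})/2$, and
$\overline{x}_{n+3}=4x_{n+1}+4x_{n+2}-7x_{n+3}$. For a rotation,
$x_{n+4}=\zeta^2(1+\zeta)x_n/2$, and all orbits converge. Yet the
nonexpansive operator $x\mapsto\min\{-x,-x/2\}$ on $[-2,2]$ has the
periodic orbit $1,-1,1/2,0,1,\ldots$
\item
Let $\overline{x}_n=(x_0+nx_n)/(n+1)$. For a rotation,
$(n+1)x_{n+1}=\zeta(x_0+nx_n)$, so \eqref{e:R} holds. Take a continuous
self-map of $\TT$ without fixed points which equals
$e^{\mp\mathrm i\pi/4}$ near $e^{\pm\mathrm i\pi/4}$. Its positively
homogeneous extension to $\mathbb C$ is quasinonexpansive. Start an
orbit in the unit disk at a large $k_0$, with $x_0=1$ and
$x_{k_0}=e^{\mathrm i\pi/4}$. By induction, for $n\geq k_0$, the
arguments alternate between $\pm\pi/4$ and
$|x_{n+1}|\geq(1/\sqrt2+n|x_n|)/(n+1)\geq 1/\sqrt2$.
\end{enumerate}
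We do not obtain an exact criterion in these two settings, nor for weak
convergence on noncompact sets.
\end{remark}

\section{Examples and Applications}
\label{sec:4}

We first check that Corollary~\ref{c:1} returns the known condition for
\eqref{e:2} \cite{Comi14,Ishi76}.

\begin{example}
\label{ex:1}
Let $(\lambda_n)_{n\in\NN}$ be a sequence in $[0,1]$ such that
$\lambda_0=1$ and $\sum_n\lambda_n=\pinf$, and set
$\mu_{n,j}=\lambda_j\prod_{i=j+1}^n(1-\lambda_i)$. Then
$G(n,j)=\lambda_j$ for $n>j$. Hence $h_j=\lambda_j$, and the series in
\eqref{e:hq} telescopes to give $q_j=0$. Since
$|1-\lambda_n+\lambda_n\zeta|^2=1-\lambda_n(1-\lambda_n)|1-\zeta|^2$ for
$\zeta\in\TT$, \eqref{e:R} holds if and only if
$\sum_n\lambda_n(1-\lambda_n)=\pinf$.
\end{example}

\begin{example}
Suppose that each column of a Mann array is summable, as is the case
for every method with bounded memory. If \eqref{e:R} holds, then
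dominated convergence in the identity $G(n,j)=\sum_mG(n,m)P(m,j)$,
$n>j$, shows that the array is free. For such methods, convergence for
plane rotations thus implies convergence on compact convex sets for
every norm.
\end{example}

For weights that depend only on the age of an iterate, the criterion is
explicit.

\begin{example}
Let $(a_i)_{i\in\NN}$ be a probability distribution. Set
$\mu_{n,j}=a_{n-j}$ for $1\leq j\leq n$, $\mu_{n,0}=\sum_{i\geq n}a_i$,
\begin{equation}
d=\gcd\{i-i'\mid a_ia_{i'}>0\},\quad\text{and}\quad
m=\sum_{i\in\NN}(i+1)a_i.
\end{equation}
Then the array solves Problem~\ref{prob:1} if and only if $d=1$ and
$m<\pinf$. If $d=1$ and $m=\pinf$, then, on compact convex subsets of
Hilbert spaces, every orbit of a nonexpansive operator $T$ converges to
the projection of $x_0$ onto $\Fix T$.
\end{example}
\begin{proof}
Set $A(z)=\sum_ia_iz^{i+1}$. For $n\geq j\geq 1$, $G_{n,j}(\zeta)$ is
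the coefficient of $z^{n-j}$ in $1/(1-\zeta A(z))$, and
$G_{n,0}(\zeta)=\zeta\sum_{j=1}^nG_{n,j}(\zeta)\mu_{j-1,0}$. We have
$h_0=1$ and, by Abel's theorem, $h_j=1/m$ for $j\geq 1$ whenever this
limit exists. Under \eqref{e:R}, the array is thus free if $m<\pinf$, by
Lemma~\ref{l:1}\ref{l:1ii}, and $q_0=1$ if $m=\pinf$.

Suppose that $d=1$. For $\zeta\in\TT\smallsetminus\{1\}$, $1-\zeta A$
has no zero in the closed unit disk. By Wiener's lemma, its reciprocal
has summable coefficients, so $G_{n,j}(\zeta)\to 0$ for every $j$. For
$\zeta=1$, the limits exist by the renewal theorem \cite{Erdo49}. Hence
\eqref{e:R} holds.

Suppose that $d\neq 1$ and $m<\pinf$. There exist
$\omega\in\TT\smallsetminus\{1\}$ and $\zeta\in\TT$ such that
$\omega^{i+1}=\zeta$ whenever $a_i>0$. Then
$G_{n+1,1}(\zeta)=\omega^nG_{n+1,1}(1)$ and, since $1/m>0$, \eqref{e:R}
fails. We conclude with Corollary~\ref{c:1} and
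Theorem~\ref{t:1}\ref{t:1ii}.
\end{proof}

Next, we identify the standing assumption of \cite{Glau21,Jmaa02}, which
is condition (d) of \cite[Algorithm~1.2]{Siop17} for nonnegative weights
and $\chi_n\equiv 1$.

\begin{proposition}
A Mann array is concentrating if and only if the limits
$(h_j)_{j\in\NN}$ exist and $\varliminf h_j>0$. In this case it is free,
and it solves Problem~\ref{prob:1} if and only if it satisfies
\eqref{e:R}.
\end{proposition}
\begin{proof}
Suppose that the array is concentrating. Each sequence $G(\cdot,j)$
satisfies \eqref{e:3}, so $h_j$ exists. If $\varliminf h_j=0$, choose
$j_0<n_0<j_1<n_1<\cdots$ such that $h_{j_i}\leq 2^{-i-3}$ and
$\sum_{p\leq i}G(n_i,j_p)\leq 1/2$. Let $\xi_n$ be the probability that
the chain started at $n$ avoids $\{j_i\mid i\in\NN\}$. Then \eqref{e:3}
holds with $\varepsilon_n\equiv 0$, while $\xi_{j_i}=0$ and
$\xi_{n_i}\geq 1/2$. This is a contradiction.

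Conversely, suppose that $\varliminf h_j>0$. By
Lemma~\ref{l:1}\ref{l:1ii}, the array is free. If \eqref{e:3} holds, then
$f(n)=\xi_n+\sum_{i\geq n}\varepsilon_i$ satisfies $0\leq f(n)\leq Pf(n)$
for $n\geq 1$, so $f$ is bounded and subharmonic. By
Lemma~\ref{l:2}\ref{l:2ii}, there exists $\ell$ such that
$h_k|f(k)-\ell|\leq\pi_k(|f-\ell|)\to 0$. Hence $\xi_k\to\ell$. The last
assertion follows from Corollary~\ref{c:1}.
\end{proof}

\begin{remark}
Applied to rotations, \cite[Example~4.3]{Siop17} shows that the
concentrating arrays with $\inf_n\mu_{n+1,n}\mu_{n+1,n+1}>0$ satisfy
\eqref{e:R}. They therefore solve Problem~\ref{prob:1} in all Banach
spaces. So does the Ces\`aro array, although it has $h_j=1/(j+1)$ by
Example~\ref{ex:1} and is not concentrating.
\end{remark}

Finally, we find all the Mann arrays for which the mean value
Peaceman--Rachford method of \cite[Proposition~4.6]{Siop17} converges in
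finite dimension. As usual, $J_A=(\operatorname{Id}+A)^{-1}$,
$R_A=2J_A-\operatorname{Id}$, and $\zer A=A^{-1}(0)$.

\begin{proposition}
A Mann array satisfies \eqref{e:R} if and only if it has the following
property. Let $A$ and $B$ be maximally monotone operators on a Euclidean
space $\HH$ such that $\zer(A+B)\neq\varnothing$, let $\gamma>0$, let
$x_0\in\HH$, let $(a_n)_{n\in\NN}$ and $(b_n)_{n\in\NN}$ be absolutely
summable sequences in $\HH$, and iterate
\begin{equation}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\overline{x}_n=\sum_{j=0}^n\mu_{n,j}x_j\\
y_n=J_{\gamma B}\overline{x}_n+b_n\\
z_n=J_{\gamma A}(2y_n-\overline{x}_n)+a_n\\
x_{n+1}=\overline{x}_n+2(z_n-y_n).
\end{array}
\right.
\end{array}
\end{equation}
Then $(x_n)_{n\in\NN}$ converges, and $(y_n)_{n\in\NN}$ converges to a
point in $\zer(A+B)$.
\end{proposition}
\begin{proof}
The operator $T=R_{\gamma A}R_{\gamma B}$ is nonexpansive and
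$\zer(A+B)=J_{\gamma B}(\Fix T)$ \cite[Proposition~26.1]{Livre1}.
Moreover, $\|x_{n+1}-T\overline{x}_n\|\leq 2\|a_n\|+2\|b_n\|$. Hence
$(x_n)_{n\in\NN}$ lies in a closed ball centered at a fixed point, and
this ball is compact and invariant under $T$. If \eqref{e:R} holds,
Corollary~\ref{c:2} and Remark~\ref{r:1}\ref{r:1i} give
$x_n\to x\in\Fix T$, whence $y_n\to J_{\gamma B}x$. Conversely, take
$\HH=\mathbb C$, $B=0$, $\gamma=1$, and $b_n\equiv 0$. Every rotation,
being nonexpansive, equals $R_A$ for some maximally monotone $A$
\cite{Livre1}, and all its orbits are obtained with finitely supported
sequences $(a_n)_{n\in\NN}$. Thus \eqref{e:R} holds.
\end{proof}

\end{document}
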